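# Optimal Monitoring Algorithms for Negative Feedback Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that receives abuse reports can accept a report, reject it, or pay a person to test it. Sandler and Muthukrishnan (WWW 2010) gave an algorithm, APT, that keeps the two expected error rates below $\varepsilon_1$ and $\varepsilon_2$ against every user. On $N$ reports that are independently false with probability $p$, they bounded its tests by $4\,\mathrm{OPT}+2\max(\varepsilon_1,\varepsilon_2)N+o(N)$, and asked whether $\mathrm{OPT}+o(N)$ holds.

We determine the best possible additive excess over OPT, up to factors that depend only on $\varepsilon_1,\varepsilon_2$, for all $p$ and all $N$.

- We give algorithms with the same error guarantee whose excess is $O(1)$ when OPT is linear in $N$, $O(\log N)$ when the error budgets have slack, and $O(N^{2/3})$ at the boundary. If $\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}=1$, the boundary rate drops to $O(N^{4/7})$.
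- We prove matching lower bounds, including the transitions between these regimes. They hold even for algorithms that know $p$.
- We show that APT itself has excess $O(N/\log N)$, which answers the original question, and that this bound can be attained.

**Keywords:** Negative Feedback Systems, Online Algorithms, Lower Bounds

## 1. INTRODUCTION

Online platforms depend on their users to flag abusive content. Some flags are mistaken and some are malicious, and a human reviewer is needed to tell which. A platform would like to review as few flags as possible while limiting its wrong decisions.

If a user's error rate were known and fixed, a small linear program would give the right amount of review. A user may, however, behave well for a long time and then change. The platform therefore has to keep testing even those users it has reason to trust. This paper determines how many extra tests that protection costs.

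### 1.1 Our Formulation

We use the model of Sandler and Muthukrishnan [11]. At step $t$ the user submits a flag with hidden state $x_t\in\{0,1\}$, where $1$ means that the flag is false. The state may depend on everything that happened at earlier steps. The algorithm *accepts*, *rejects* or *tests* the flag, and learns $x_t$ only if it tests. It is not told how many flags will arrive.

Among the first $n$ flags, let $\mathrm{FP}_n$ count the false flags accepted without a test, and let $\mathrm{FN}_n$ count the true flags rejected without a test. An algorithm is **safe** if
$$\mathrm E[\mathrm{FP}_n]\le\varepsilon_1n\quad\text{and}\quad \mathrm E[\mathrm{FN}_n]\le\varepsilon_2n\qquad\text{for every user and every }n.$$

We assume $\varepsilon_1>0$, $\varepsilon_2\ge0$ and $\varepsilon_1+\varepsilon_2<1$. The other cases are symmetric or trivial. Throughout, $c$, $C$ and the constants in asymptotic notation are positive and depend only on $\varepsilon_1,\varepsilon_2$, unless $p$ is said to be fixed.

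The *standard user* $\mathrm{STD}(p)$ submits flags that are independently false with probability $p$. In expectation, the budgets allow at most $\varepsilon_1N/p$ acceptances and $\varepsilon_2N/(1-p)$ rejections for this user. The benchmark of [11], which knows $p$ and ignores all other users, is therefore
$$\mathrm{OPT}=N\Delta_+,\qquad \Delta=\Delta(p)=1-\frac{\varepsilon_1}{p}-\frac{\varepsilon_2}{1-p},\qquad \Delta_+=\max(\Delta,0).$$
We allow $\Delta=-\infty$. If $\varepsilon_2=0$, no safe algorithm rejects, and we omit the last term of $\Delta$. This is the *test-accept* setting.

Let $T(N)$ be the expected number of tests on the first $N$ flags of $\mathrm{STD}(p)$. The **excess** is $R(N,p)=T(N)-N\Delta_+$.

### 1.2 Our Contributions

The supremum of $\Delta(p)$ is $1-(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})^2$. Call the budgets **tangent** if this is zero, as for $\varepsilon_1=\varepsilon_2=1/4$. Put $\theta=3/4$ for tangent budgets and $\theta=1/2$ otherwise. Define
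$$\gamma=\min(1,|\Delta|),\qquad H=\gamma^{-1/\theta},\qquad N_0=H^{1+\theta}=H/\gamma,$$
with $H=N_0=\infty$ if $\Delta=0$, and
$$\Psi(N,p)=\begin{cases}N^{1/(1+\theta)}& N\le N_0,\\ H& N>N_0,\ \Delta>0,\\ H\,\bigl(1+\ln(N/N_0)\bigr)& N>N_0,\ \Delta<0.\end{cases}$$

**THEOREM 1.1.** *Fix $\varepsilon_1,\varepsilon_2$.*

*(a) There is a safe algorithm, which knows neither $p$ nor $N$, with $R(N,p)\le C\,\Psi(N,p)$ for all $p\in[0,1]$ and $N\ge1$.*

*(b) Every safe algorithm, even one designed for a particular $p$, has $1+R(N,p)\ge c\,\Psi(N,p)$ for all $p\in[0,1]$ and $N\ge1$.*

For large $N$, the optimal order of $1+R$ is as follows.

| | $\Delta>0$ | $\Delta=0$ | $\Delta<0$ |
|---|---|---|---|
| Non-tangent budgets | $\Delta^{-2}$ | $N^{2/3}$ | $\gamma^{-2}\log N$ |
| Tangent budgets | does not occur | $N^{4/7}$ | $\gamma^{-4/3}\log N$ |

The additive $1$ in (b) is needed. If $\varepsilon_2=0$ and $p=1$, accepting with probability $\varepsilon_1$ and testing otherwise is safe and has no excess.

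We prove two further results. Theorem 3.2 bounds the excess on any interval during which the user is standard, whatever the user did before. A property of this kind is described informally in [11]. Theorem B.1 gives the $O(N/\log N)$ bound for the unmodified APT, with a matching example.

### 1.3 Related Work and Technical Overview

The closest work is [11]. Its Theorem 3.5 is the bound quoted in the abstract. Its Theorem 3.4 states a bound of order $N^{p/\varepsilon_1}$ in the test-accept setting with $p\le\varepsilon_1$. We know of no later improvement in this model.

Several related models also reveal labels only at a cost.

- Gangrade et al. [6] find the tradeoff between mistakes and excess abstentions against adaptive adversaries, relative to an error-free classifier.
- Baharav et al. [1] obtain $\tilde O(\sqrt N)$ excess tests under an error constraint in a stochastic logistic model.
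- Kiyani et al. [8] control two error rates on arbitrary streams, up to a slack that depends on a minimum testing probability.

These papers handle side information and give high-probability error bounds, which we do not. Their results do not determine the excess under exact adversarial safety. Simultaneous stochastic and adversarial guarantees under long-term constraints are studied in [3], and costly audits of strategic agents in [5].

We take from APT the idea of charging importance-weighted error estimates [7] against a budget. Steering by such balances and analyzing their drift is familiar from approachability [2] and virtual queues [10]. The exponent $2/3$ reflects the same tradeoff between sampling and accuracy as in label-efficient prediction [4]. Our lower bounds use change of measure, as in [4, 9].

Three ingredients are specific to this paper. The first is a rule that converts balances into testing probabilities and is optimal in all regimes at once. The second is a cancellation between the two error estimates at tangent budgets. The third is a pair of adversaries that together show that this cancellation cannot be exploited further.

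## 2. ALGORITHM AND INTUITION

Write $a,r,q$ for the probabilities of accepting, rejecting and testing the current flag. Write $x$ for its state and $Z$ for the indicator of a test.

A *balance algorithm* keeps two numbers $B_1,B_2$, initially zero. At each step it adds $\varepsilon_i$ to $B_i$ and subtracts a charge. We require two properties:

- Given the past and $x$, the two charges have means $ax$ and $r(1-x)$.
- The balances never become negative.

The following heuristic explains our choices; the proofs do not use it. Against $\mathrm{STD}(p)$, the sum $W=B_1/p+B_2/(1-p)$ has drift $q-\Delta$. So when $\Delta\ge0$, the excess is exactly the expected unspent balance. The variance of one step is about $1/q$.

When $\Delta=0$, drift and noise are comparable at level $W$ if $q\approx W^{-1/2}$. When $\Delta<0$, the balance grows like $|\Delta|t$, and about $\Delta^{-2}$ tests per doubling of time should suffice. This suggests $q\approx t/W^2$. Our first algorithm uses the smaller of these two rates. APT uses $q\approx1/W$.

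**Algorithm 1: Square-Root Testing (SRT)**

*Input:* A stream of flags and the budgets $\varepsilon_1,\varepsilon_2$.
*Output:* An action for each flag.
*Description:* At step $t$, let $f_t(b)=\frac12\max\{\min(b,\sqrt b),\,b^2/t\}$.

1. Set $\alpha=f_t(B_1)$ and $\beta=f_t(B_2)$.
2. Act with probabilities $(a,r,q)=(\alpha,\beta,1)/(1+\alpha+\beta)$.
3. Set $B_1\leftarrow B_1+\varepsilon_1-\alpha Zx$ and $B_2\leftarrow B_2+\varepsilon_2-\beta Z(1-x)$.

**Tangent budgets.** Here $\varepsilon_1=s^2$ and $\varepsilon_2=(1-s)^2$ for some $s\in(0,1)$, and $\Delta$ vanishes only at $p=s$. If we accept and reject in the ratio $s:(1-s)$ and center the estimates at $s$, the noise in $W$ cancels at $p=s$. The difference of the balances still fluctuates, so from time to time we must spend from the larger balance alone.

These corrections occupy a fraction of about $1/(qW)$ of the steps, and they need the testing rate $W^{-1/2}$. Equating their cost with $q$ gives $q\approx W^{-3/4}$. Then $W\approx Nq$ gives $W\approx N^{4/7}$.

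**Algorithm 2: Testing with Cancellation (TC)**

*Input:* A stream of flags and the budgets $s^2,(1-s)^2$.
*Output:* An action for each flag.
*Description:* At step $t$, let $U=B_1+B_2$ and $D=B_1-B_2$.

1. If $U<2^{16}$ (a *small* step), set $q=1$ and $a=r=0$.
2. Otherwise put $\omega=\max\{U^{-1/4},\min(1/16,(U/t)^{1/3})\}$.
   - If $|D|\le U/2$ (a *mixed* step), set $q=1/(\omega U)$, $a=s(1-q)$ and $r=(1-s)(1-q)$.
   - If $|D|>U/2$ (a *pure* step), set $q=1/(\omega^2U)$. Give the remaining probability to accepting if $D>0$, and to rejecting if $D<0$.
3. Act, and put $\hat x=s+Z(x-s)/q$.
4. Set $B_1\leftarrow B_1+\varepsilon_1-a\hat x$ and $B_2\leftarrow B_2+\varepsilon_2-r(1-\hat x)$.

Theorem 1.1(a) is attained by TC for tangent budgets and by SRT for all others.

## 3. ANALYSIS

### 3.1 Adversarial Users

**THEOREM 3.1.** *Every balance algorithm is safe. SRT and TC are balance algorithms, and in both of them no balance loses more than half its value in one step.*

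*Proof.* For any user, the value of $\mathrm{FP}_n+B_1-\varepsilon_1n$ after step $n$ is a martingale that starts at zero. Since $B_1\ge0$, we get $\mathrm E[\mathrm{FP}_n]\le\varepsilon_1n$. The same argument applies to $\mathrm{FN}_n$.

Both algorithms have charges with the required means, because $Z$ has mean $q$ given the past and $x$.

In SRT we have $B_i\le t$, so $f_t(B_i)\le B_i/2$.

In TC, small steps have no charges. In any other step each balance changes by at most $2/q\le U/8$, and a balance that is charged is at least $U/4$. ∎

### 3.2 Standard Users

Fix $p$. For the analysis only, define
$$w_1=\frac1{\max(p,\varepsilon_1/2)},\qquad w_2=\frac1{\max(1-p,\varepsilon_2/2)},\qquad W=w_1B_1+w_2B_2,$$
except that $w_2=1$ if $\varepsilon_2=0$. Both weights lie in $[1,C]$.

A subscript $t$ denotes a value just before step $t$, and a prime denotes the value one step later. We write $\mathrm E_t$ for expectation given the past, and put $\xi=W'-W$ and $u=1/q$. For any balance algorithm,
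$$\mathrm E_t\xi=w_1(\varepsilon_1-pa)+w_2(\varepsilon_2-(1-p)r).$$
If $p\ge\varepsilon_1/2$ and $1-p\ge\varepsilon_2/2$, this equals $q-\Delta$. Otherwise $\Delta\le-1$ and some $w_i\varepsilon_i$ equals $2$, so the drift is at least $2-a-r=q+1$. Hence
$$\mathrm E_t\xi\ge q-\Delta_+\ \text{ always},\qquad \mathrm E_t\xi\ge q+\gamma\ \text{ if }\Delta\le0.\tag{1}$$

In SRT and TC, the balances change by $O(1)$ without a test and by $O(u)$ with one. Together with Theorem 3.1, this gives
$$W'\ge W/2,\qquad \mathrm E_t\xi^2\le Cu.\tag{2}$$
For SRT, the definition also gives
$$\xi\le C,\qquad u=\Theta\bigl(1+\sqrt W+W^2/t\bigr).\tag{3}$$

We begin with the interval guarantee, which contains the case $\Delta>0$ of Theorem 1.1(a).

**THEOREM 3.2.** *Suppose a user behaves as $\mathrm{STD}(p)$ on a fixed interval of $L$ steps, and arbitrarily before it. The expected number of tests made by SRT in that interval is at most $L\Delta_++CL^{2/3}$. If $\Delta>0$, it is also at most $L\Delta+C/\Delta^2$.*

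*Proof.* For $d\ge1$ let
$$\Gamma(w,d)=d\,(y-y^3/3),\qquad y=\min(w/d,1).$$
Then $0\le\Gamma\le d$, $\partial_w\Gamma=1-y^2$ and $\partial_d\Gamma=2y^3/3$. The second derivative in $w$ is $-2w/d^2$ for $w<d$ and zero for $w>d$. Since $W/2\le W'\le W+C$, Taylor's formula gives
$$\Gamma(W',d)-\Gamma(W,d)\ge(1-y^2)\xi-\mathbf 1\{W\le2d\}\frac{(W+C)\xi^2}{d^2},$$
where $y$ is now evaluated at $W$.

By (2) and (3), the mean of the subtracted term is at most $C/d^2$ if $W<1$. If $W\ge1$, it is at most $Cy^2(W^{-1/2}+d/t)$. Also $y^2q\le Cy^2W^{-1/2}$, where we read the right side as zero at $W=0$. Using (1), we obtain a constant $C_1\ge1$ such that
$$q-\Delta_+\le \mathrm E_t[\Gamma(W',d)-\Gamma(W,d)]+y^2\Bigl(\frac{C_1}{\sqrt W}+\frac{C_1d}{t}-\Delta_+\Bigr)+\frac{C_1}{d^2}.\tag{4}$$

*First bound.* Consider a subinterval of at most $\ell$ steps, all with $t\ge\ell$. Sum (4) with $d=\ell^{2/3}$, using $y^2/\sqrt W\le d^{-1/2}$. The expected sum of $q-\Delta_+$ is at most $C\ell^{2/3}$.

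Apply this with $\ell=L$ to the steps with $t\ge L$. Split the remaining steps along the blocks $[2^j,2^{j+1})$ with $2^j<L$, and apply it with $\ell=2^j$. The total is $O(L^{2/3})$.

*Second bound.* Put $h=(4C_1/\Delta)^2$ and $\kappa=1/(4C_1)$. By the first bound, the steps with $t<h^{3/2}$ contribute $O(h)$. Let the other steps be $m,\dots,n$. At step $t$ use (4) with
$$d_t=h+\kappa\Delta\min(t-m,\,n-t),\qquad y_t=\min(W_t/d_t,1).$$
Then $C_1d_t/t\le\Delta/2$. The formula for $\partial_d\Gamma$ gives
$$\Gamma(W_t,d_{t-1})-\Gamma(W_t,d_t)\le\kappa\Delta y_t^2\le\Delta y_t^2/4.$$
Summing (4) and using $d_n=h$, we get
$$\sum_{t=m}^n\mathrm E[q_t-\Delta]\le h+\sum_{t=m}^n\mathrm E\Bigl[y_t^2\Bigl(\frac{C_1}{\sqrt{W_t}}-\frac\Delta4\Bigr)+\frac{C_1}{d_t^2}\Bigr].$$
The first term inside the expectation is nonpositive if $W_t\ge h$, and is at most $C_1h^{3/2}/d_t^2$ otherwise. Finally, $\sum_t d_t^{-2}\le2/h^2+2/(\kappa\Delta h)$. The total is $O(h+\sqrt h/\Delta)=O(\Delta^{-2})$. ∎

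In particular, suppose a user is standard on each of $k$ fixed intervals that partition the $N$ steps. By concavity, SRT exceeds the sum of the $k$ separate optima by $O(k^{1/3}N^{2/3})$.

For $\Delta\le0$, the two algorithms satisfy the same kind of drift inequality.

**LEMMA 3.3.** *Let $\Delta\le0$. Run TC if the budgets are tangent and SRT otherwise. For $h\ge1$ put $V_t=W_t+h$ and $F_t=(t/V_t)^{1/\theta}$. There is a process $G_t$, determined before step $t$, with $0\le G_t\le CF_t$, such that for all $t\ge h^{1+\theta}$,*
$$c\,q_t+\mathrm E_t[G_{t+1}-G_t]\le\frac{F_t}{V_t}\Bigl(Ch^{-\theta}-\frac\gamma2\Bigr)+\frac{C(F_t+1)}t.\tag{5}$$

*Proof.* We treat SRT here and TC in Appendix A. Take $G=F=(t/V)^2$. Since $V'\ge V/2$, Taylor's formula and (1)–(3) give
$$\mathrm E_t[F_{t+1}-F_t]\le\frac FV\Bigl(-q-\gamma+\frac{Cu}V\Bigr)+\frac{CF}t\le\frac FV\bigl(-q-\gamma+Ch^{-1/2}\bigr)+\frac{C'F}t.$$
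It remains to check that $q\le C(qF/V+F/t)$. If $V\le2t^{2/3}$, then $F/V\ge1/8$. Otherwise $W\ge V/2$, because $h\le t^{2/3}$, and (3) gives $q\le Ct/V^2=CF/t$. ∎

**Proof of Theorem 1.1(a).** Safety is Theorem 3.1. If $\Delta>0$, the budgets are not tangent and Theorem 3.2 applies. So let $\Delta\le0$.

On a block $m\le t<2m$, use (5) with $h=m^{1/(1+\theta)}$. On this block $F_t\le Ch$ and $F_t/V_t\le C$. The block therefore contains $O(h+mh^{-\theta})=O(h)$ tests in expectation. Summing over $m=1,2,4,\dots$ gives
$$T(N)\le CN^{1/(1+\theta)}.\tag{6}$$

Now let $N>N_0$. Take $h$ to be a large constant multiple of $H$, so that $Ch^{-\theta}\le\gamma/4$ in (5). With $z=t/V_t$, the right side of (5) is at most
$$\frac{z^{1/\theta}(C-\gamma z/4)+C}{t}\le\frac{C'H}t.$$
Let $m=\lceil h^{1+\theta}\rceil\ge N_0$. The steps before $m$ cost $O(H)$ by (6), and $G_m=O(H)$. Summing (5) over $m\le t\le N$ gives $T(N)\le CH(1+\ln(N/N_0))$. ∎

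### 3.3 Lower Bounds

Fix any safe algorithm. The *transcript* consists of its actions and the states of the tested flags. Let $a_t,r_t,q_t$ now be the action probabilities conditional on the transcript before step $t$.

Every user below draws each flag with a probability that depends only on that transcript. Consequently $a_t,r_t,q_t$ are the same functions of the transcript for all these users, even if the algorithm has hidden randomness. Expectations refer to $\mathrm{STD}(p)$.

The function $\Delta$ is strictly concave and stays away from zero near $0$ and $1$. Its zeros are simple unless the budgets are tangent. So there are constants $\gamma_0\in(0,1)$ and $\rho>0$ such that $\gamma\le\gamma_0$ implies $p\in[\rho,1-\rho]$, and also $|\Delta'(p)|\ge c$ for non-tangent budgets. We may decrease $\gamma_0$ when needed. We assume $\gamma\le\gamma_0$ until the last part of this section.

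Define the slacks
$$S_1(n)=\frac{\varepsilon_1n}p-\mathrm E\sum_{t\le n}a_t,\qquad S_2(n)=\frac{\varepsilon_2n}{1-p}-\mathrm E\sum_{t\le n}r_t.$$
Both are nonnegative by safety, and their sum is $S(n)=T(n)-\Delta n$. Put
$$\eta_t=(1-p)a_t-pr_t=a_t-p+pq_t,$$
and note that $|\eta_t|\le1$.

Our adversary shifts $p$ slightly, and stops doing so as soon as the tests provide a constant amount of evidence about the shift.

**LEMMA 3.4.** *Let $I=(m,n]$, $Q=T(n)-T(m)$, $0<\kappa\le1/8$ and $\delta=\kappa\rho/\sqrt{Q+1}$. For $t\in I$, let $z_t\in\{-1,0,1\}$ depend on the transcript before $t$. There are a stopping time $\sigma\in I\cup\{\infty\}$ and a variable $\Lambda\in[1/4,3]$, equal to $1$ whenever all $z_t$ vanish, such that*
$$\mathrm E\Lambda=1,\qquad \mathrm E|\Lambda-1|\le2\kappa,\qquad\Pr[\sigma\le n]\le16\kappa^2,$$
$$\delta\,\mathrm E\Bigl[\Lambda\sum_{t\in I,\,t\le\sigma}z_t\eta_t\Bigr]\le S(n)+2Q,\tag{7}$$
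$$\delta\,\mathrm E\Bigl[\Lambda\sum_{t\in I,\,t\le\sigma}z_ta_t\Bigr]+p\,\mathrm E\Bigl[(\Lambda-1)\sum_{t\in I}a_t\Bigr]\le S(n).\tag{8}$$

*Proof.* Start from $\Lambda_m=1$ and set
$$\Lambda_t=\Lambda_{t-1}\Bigl(1+\frac{\delta z_tZ_t(x_t-p)}{p(1-p)}\Bigr)$$
up to and including the first time $\sigma$ at which $\Lambda_t\notin(1/2,2)$. Keep $\Lambda_t$ constant afterwards, and let $\Lambda=\Lambda_n$.

Each factor lies in $[7/8,9/8]$, so $\Lambda\in[1/4,3]$. The process is a martingale, and
$$\mathrm E(\Lambda-1)^2\le\frac{4\delta^2Q}{p(1-p)}\le4\kappa^2.$$
The Cauchy–Schwarz and Chebyshev inequalities give the bounds on $\mathrm E|\Lambda-1|$ and $\Pr[\sigma\le n]$.

Consider the user whose flag is false with probability $p+\delta z_t$ when $t\in I$ and $t\le\sigma$, and with probability $p$ otherwise. Its transcript has density $\Lambda$ with respect to that of $\mathrm{STD}(p)$. For this user, the expectation of $\mathrm{FP}_n/p+\mathrm{FN}_n/(1-p)$ equals
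$$n-T(m)-\mathrm E\Bigl[\Lambda\sum_{t\in I}q_t\Bigr]+\frac\delta{p(1-p)}\,\mathrm E\Bigl[\Lambda\sum_{t\in I,\,t\le\sigma}z_t\eta_t\Bigr].$$
Safety bounds this by $(1-\Delta)n$. Since $\Lambda\le3$, we get (7).

For the same user, the expectation of $\mathrm{FP}_n$ equals $\varepsilon_1n-pS_1(n)$ plus the left side of (8). Safety then gives (8). ∎

**LEMMA 3.5.** *For every interval $I=(m,n]$, with $L=n-m$ and $Q=T(n)-T(m)$,*
$$L\le C\,(S(n)+Q+1)\,(Q+1)^\theta.$$

*Proof for non-tangent budgets.* By the definition of the slacks,
$$\mathrm E\sum_{t\in I}\eta_t=p(1-p)\Delta'(p)L+O(S(n)+S(m)).$$
Moreover $S(m)=S(n)-Q+\Delta L\le S(n)+\gamma_0L$. Take $z_t=\operatorname{sign}\Delta'(p)$. For small $\gamma_0$ there is a constant $c_1>0$ with
$$\mathrm E\sum_{t\in I}z_t\eta_t\ge c_1L-CS(n).$$
Inserting the weight $\Lambda$ and stopping at $\sigma$ changes this expectation by at most $(2\kappa+16\kappa^2)L$. Choose $\kappa$ so that this is at most $c_1L/2$. Then (7) gives $\delta(c_1L/2-CS(n))\le S(n)+2Q$, and the claim follows.

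*Proof for tangent budgets.* Now $\Delta\le0$, so $S(\cdot)$ is nondecreasing and $Q\le S(n)$. Write $S=S(n)+1$ and $\tau=Q+K$, where the constant $K\ge1$ is chosen at the end. Until then, no constant depends on $K$. We use Lemma 3.4 twice, with $\kappa=1/8$.

The first adversary forces $a_t$ to stay close to $p$. Take $z_t=\operatorname{sign}\eta_t$ on $I$. Since $\Lambda\ge1/4$, (7) gives
$$\mathrm E\sum_{t\in I,\,t\le\sigma}|\eta_t|\le CS\sqrt\tau.\tag{9}$$

Let $k=\lceil\sqrt\tau\rceil$. If $L<k$, the claim is immediate. Otherwise take $k$ disjoint subintervals $I_j=(m_j,n_j]$ of $I$, each of length $\ell=\lfloor L/k\rfloor\ge L/(2k)$. Put
$$A_j=\{\sigma>m_j\},\qquad Y_j=\mathbf 1_{A_j}\sum_{t\in I_j}|a_t-p|,\qquad Q_j=T(n_j)-T(m_j).$$
We have $|a_t-p|\le|\eta_t|+q_t$, and at most $\ell$ steps after $\sigma$ contribute to $\sum_jY_j$. So (9) gives $\sum_j\mathrm EY_j\le CS\sqrt\tau+\ell$. Also $\sum_jQ_j\le\tau$. By Markov's inequality over $j$, some $j$ satisfies both
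$$Q_j\le3\sqrt\tau,\qquad \mathrm EY_j\le CS+3\ell/\sqrt\tau.\tag{10}$$

The second adversary exploits this nearly constant acceptance rate. Apply Lemma 3.4 on $I_j$ with $z_t=\mathbf 1_{A_j}$, and call the resulting objects $\tilde\delta,\tilde\sigma,\tilde\Lambda$. By (10), $\tilde\delta\ge c\tau^{-1/4}$.

The event $A_j\cap\{\tilde\sigma>n_j\}$ has probability at least $1/2$. So the first term of (8) is at least $(\tilde\delta/4)(p\ell/2-\mathrm EY_j)$.

The variable $\tilde\Lambda-1$ has mean zero, vanishes outside $A_j$, and is at most $2$ in absolute value. Therefore
$$\mathrm E\Bigl[(\tilde\Lambda-1)\sum_{t\in I_j}a_t\Bigr]=\mathrm E\Bigl[(\tilde\Lambda-1)\sum_{t\in I_j}(a_t-p)\Bigr]\ge-2\,\mathrm EY_j.$$

Now (8) gives $\tilde\delta p\ell/8\le S+3\,\mathrm EY_j$. By (10),
$$\ell\le CS\tau^{1/4}+C\ell\tau^{-1/4}.$$
Choose $K$ so that the last term is at most $\ell/2$. Then $L\le2k\ell=O(S\tau^{3/4})$, as claimed. ∎

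**Proof of Theorem 1.1(b).**

*The polynomial term.* Let $L=\lfloor\min(N,\nu N_0)\rfloor$ for a small constant $\nu>0$. Once $\nu$ is fixed, we decrease $\gamma_0$ so that $\nu N_0\ge1$. Write $R=R(N,p)$.

If $\Delta\ge0$, apply Lemma 3.5 to $(N-L,N]$. Here $S(N)=R$, and $Q\le R+\gamma L$ because $S(N-L)\ge0$. If $\Delta<0$, apply it to $(0,L]$, where $Q\le R$ and $S(L)\le R+\gamma L$. In both cases,
$$1+R+\gamma L\ge cL^{1/(1+\theta)}.$$
Since $\gamma L\le\nu^{\theta/(1+\theta)}L^{1/(1+\theta)}$, a small enough $\nu$ gives
$$1+R\ge c\min(N,N_0)^{1/(1+\theta)}.\tag{11}$$
This covers the first two cases in the definition of $\Psi$.

*The logarithm.* Let $\Delta<0$ and $n_j=2^j\lceil N_0\rceil$. We show by induction that $T(n_j)\ge cHj$, for a constant $c\le1$.

If $T(n_{j+1})\ge\gamma n_j$, then $T(n_{j+1})\ge2^jH\ge(j+1)H$.

Otherwise, the interval $(n_j,n_{j+1}]$ has $S(n_{j+1})+Q+1\le5\gamma n_j$. Lemma 3.5 gives $(Q+1)^\theta\ge1/(5C\gamma)$. For small $\gamma_0$ this implies $Q\ge cH$, which completes the induction. Together with (11), it proves the third case.

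*The range $\gamma>\gamma_0$.* Here $H$ and $N_0$ are bounded. It suffices to prove $1+T(N)\ge c\ln N$ for every $p\in[0,1]$.

Fix an integer $K\ge2$ with $(\varepsilon_1+\varepsilon_2)K<K-1$. Let $\pi$ be the probability that no test occurs in $(m,Km]$. Consider two users who follow $\mathrm{STD}(p)$ through step $m$. Afterwards, one submits only false flags and the other only true flags.

A transcript with no test in the interval has the same probability for all three users. In such a transcript, each action in the interval is either a false positive for the first user or a false negative for the second. Safety gives
$$\pi(K-1)m\le(\varepsilon_1+\varepsilon_2)Km.$$
Hence $T(Km)-T(m)\ge1-\pi\ge c$. Summing over $m=1,K,K^2,\dots$ completes the proof. ∎

## 4. FUTURE WORK AND CONCLUSIONS

We have determined the order of the extra testing needed to withstand adversarial users, for every pair of budgets, every standard user and every horizon. For each pair of budgets, one algorithm with two balances and a step counter attains it. Knowing $p$ would improve $1+R$ by at most a constant factor.

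Our constants are not optimized, and we have not evaluated the algorithms experimentally. The dependence on $\varepsilon_1,\varepsilon_2$ remains open, including the crossover from $N^{4/7}$ to $N^{2/3}$ for nearly tangent budgets. Our guarantees concern expectations, as do Theorems 3.2–3.5 of [11]. Finally, our polynomial lower bounds use users who see which flags were tested, so the rates may differ if tests can be hidden.

## 5. REFERENCES

[1] T. Z. Baharav, S. Dragazis, and A. Pacchiano. The good, the bad, and the sampled: a no-regret approach to safe online classification. arXiv:2510.01020, 2025.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6(1):1–8, 1956.

[3] M. Castiglioni, A. Celli, A. Marchesi, G. Romano, and N. Gatti. A unifying framework for online optimization with long-term constraints. arXiv:2209.07454, 2022.

[4] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 51(6):2152–2162, 2005.

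[5] Y. Dai, M. Blanchard, and P. Jaillet. Non-monetary mechanism design without priors: achieving efficiency via adaptive costly audits. arXiv:2502.08412, 2025.

[6] A. Gangrade, A. Kag, A. Cutkosky, and V. Saligrama. Online selective classification with limited feedback. arXiv:2110.14243, 2021.

[7] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 47:663–685, 1952.

[8] S. Kiyani, S. Noorani, G. Pappas, and H. Hassani. When to trust the cheap check: weak and strong verification for reasoning. arXiv:2602.17633, 2026.

[9] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6(1):4–22, 1985.

[10] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[11] M. Sandler and S. Muthukrishnan. Monitoring algorithms for negative feedback systems. In *Proc. WWW*, 2010.

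## APPENDIX

## A. PROOF OF LEMMA 3.3 FOR TANGENT BUDGETS

Here $F=(t/V)^{4/3}$ and $t\ge h^{7/4}$. Put $\phi=|p-s|$. Since $\Delta=-\phi^2/(p(1-p))$, we have $\phi^2\le\gamma$. Also $|D|\le U\le W\le CU$.

Let $\chi$ be the indicator of a pure step, let $\zeta=D'-D$, and define
$$\Omega=V^{-1/2}+\Bigl(\frac V{V+t}\Bigr)^{2/3}.$$
Then
$$V^{-1/2}\le\Omega\le2,\qquad\Omega^{3/2}\le C(h^{-3/4}+V/t).\tag{12}$$

**One-step estimates.** The definition of $\omega$ and the inequality $U\le V$ give
$$u\le CV\sqrt\Omega\ \text{ and }\ qU\le C\sqrt U\ \text{ in all steps},\qquad u\le CV\Omega\ \text{ in pure steps}.\tag{13}$$

In a pure step we also have, for any $0<\nu\le1/2$,
$$u\le\nu qV+C\Omega U/\nu.\tag{14}$$
If $W\ge\nu V$, this follows from (13). Otherwise $U\le W<h\le t^{4/7}$. Then $\omega=U^{-1/4}$, and so $u=\sqrt U=qU\le\nu qV$.

In a mixed step,
$$\xi=O(1)-(1-q)\bigl(w_1s-w_2(1-s)\bigr)Z(x-s)/q.$$
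The coefficient $w_1s-w_2(1-s)$ is Lipschitz in $p$ and vanishes at $p=s$, so it is $O(\phi)$. This is the cancellation described in Section 2. Hence, in all steps,
$$\mathrm E_t\xi^2\le C(1+\phi^2u+\chi u),\qquad \mathrm E_t[\xi^2+\zeta^2]\le Cu.\tag{15}$$

Next, $\mathrm E_t\zeta=s^2-(1-s)^2-ap+r(1-p)$. Up to an error $O(q+\phi)$, this equals:

- $0$ in a mixed or small step;
- $-(1-s)$ in a pure step with $D>U/2$;
- $s$ in a pure step with $D<-U/2$.

Therefore
$$D\,\mathrm E_t\zeta\le CU(q+\phi)-c\chi U.\tag{16}$$

**The potential.** For a constant $\lambda$ chosen below, let
$$G=F+\lambda JD^2,\qquad J=\frac{F\Omega}{V^2}=t^{4/3}\bigl(V^{-23/6}+V^{-8/3}(V+t)^{-2/3}\bigr).$$
Clearly $0\le G\le(1+2\lambda)F$.

First hold $t$ fixed. The function $J$ decreases in $V$. On the region $|D|\le V$, all second derivatives of $JD^2$ in $(V,D)$ are $O(J)$. The segment from $(V,D)$ to $(V',D')$ stays in this region, and its first coordinate is at least $V/2$. So along the segment, $F$ and $J$ are at most constant multiples of their initial values.

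By (1), $\mathrm E_t\xi\ge q+\gamma\ge0$. Taylor's formula with (12), (13), (15) and (16) now gives
$$\mathrm E_tF(t,V')-F\le\frac FV\Bigl[-q-\gamma+C_2\Bigl(\Omega^{3/2}+\phi^2\sqrt\Omega+\frac{\chi u}V\Bigr)\Bigr]$$
and
$$\mathrm E_t[J(t,V')D'^2]-JD^2\le2JD\,\mathrm E_t\zeta+CJu\le\frac FV\Bigl[C_2\bigl(\Omega^{3/2}+\phi\Omega\bigr)-c_2\frac{\chi\Omega U}V\Bigr],$$
for positive constants $C_2,c_2$.

Apply (14) with $\nu=1/(2C_2+2)$. For a large enough constant $\lambda$, it gives
$$(C_2+1)\frac{\chi u}V\le\frac q2+\lambda c_2\frac{\chi\Omega U}V.$$

Fix this $\lambda$. For any $\mu>0$,
$$\phi\Omega\le\mu\gamma+\Omega^2/\mu,\qquad\phi^2\sqrt\Omega\le\mu\gamma+\Omega^{3/2}/\mu^2.$$
The second inequality follows by considering $\sqrt\Omega\le\mu$ and $\sqrt\Omega>\mu$ separately. Choosing $\mu=1/(2C_2(1+\lambda))$, we obtain
$$\mathrm E_tG(t,V',D')-G\le\frac FV\Bigl[-\frac{q+\gamma}2-\frac{\chi u}V+C\Omega^{3/2}\Bigr].$$

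Replacing $t$ by $t+1$ multiplies $G(t,V',D')$ by at most $(1+1/t)^{4/3}$, which adds at most $CF/t$.

**Paying for the tests.** By (12), inequality (5) will follow once we show
$$q\le C\Bigl(\frac{qF}V+\frac{\chi uF}{V^2}+\frac{F+1}t\Bigr).$$
If $V\le2t^{4/7}$, then $F/V\ge c$, and the first term suffices. Otherwise $W\ge V/2$, so $U\ge cV$. There are four cases.

- In a small step, $V\le C$, so again $F/V\ge c$.
- In a mixed or pure step with $V>t$, we have $\omega\ge c$, so $q\le C/t$.
- In a mixed step with $V\le t$, we have $\omega\ge c(V/t)^{1/3}$, so $q\le Ct^{1/3}V^{-4/3}=CF/t$.
- In a pure step with $V\le t$, the same bound on $\omega$ gives $u^2\ge cV^{10/3}t^{-4/3}=cV^2/F$, so $q\le CuF/V^2$. ∎

## B. THE EXCESS OF APT

In our notation, APT [11] is Algorithm 1 with a different first line: $(\alpha,\beta)=(B_1,0)$ if $B_1>B_2$, and $(\alpha,\beta)=(0,B_2)$ otherwise. The quantity $\varepsilon i-L$ in [11] is the corresponding balance.

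**THEOREM B.1.** *APT has $R(N,p)\le CN/\ln N$ for all $p$ and all $N\ge2$. If $\varepsilon_2=0$ and $p=\varepsilon_1$, it has $R(N,p)\ge cN/\ln N$.*

*Proof.* APT is a balance algorithm, so (1) holds. It also has $q\le C/(1+W)$ and $\xi\le C$. Its charges are nonnegative, so
$$\mathrm E_t\max(-\xi,0)\le w_1pa+w_2(1-p)r\le1.$$

Let
$$\Phi(w)=\int_0^w\max\Bigl(\ln\frac N{1+v},\,0\Bigr)dv,$$
so that $0\le\Phi\le N$. We have $|\Phi'(v)-\Phi'(W)|\le\bigl|\ln\frac{1+v}{1+W}\bigr|$.

Consider the remainder $\Phi(W+\xi)-\Phi(W)-\Phi'(W)\xi$. For $\xi\ge0$ it is at least $-\xi^2/2$. For $\xi<0$ it is at least $-|\xi|$, because $\int_{b_0}^{b_1}\ln(b_1/v)\,dv\le b_1-b_0$ whenever $0<b_0<b_1$. So its conditional mean is at least $-C$.

Since $\Phi'\ge0$ and $\ln N-\ln(1+W)\le\Phi'(W)\le\ln N$, (1) gives
$$\mathrm E_t[\Phi(W')-\Phi(W)]\ge(q-\Delta_+)\ln N-q\ln(1+W)-C\ge(q-\Delta_+)\ln N-C'.$$
Summing over $N$ steps proves the upper bound.

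Now let $\varepsilon_2=0$ and $p=\varepsilon_1=\varepsilon$, so that $\mathrm{OPT}=0$. The first flag is tested. After it, and after every later detection of a false flag, $B_1=\varepsilon$. The gaps between these times are independent copies of a variable $X$ with
$$\Pr[X>j]=\prod_{i=1}^j\Bigl(1-\frac\varepsilon{1+\varepsilon i}\Bigr)=\frac1{1+\varepsilon j}.$$
Thus $\mathrm E\min(X,N)\le C\ln N$.

Let $M$ be the number of gaps needed for their sum to reach $N-1$. Wald's identity gives $\mathrm EM\cdot\mathrm E\min(X,N)\ge N-1$. At least $M$ of the first $N$ flags are tested, so $T(N)\ge cN/\ln N$. ∎
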